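# Nearest Neighbor Varentropy Estimation in High Dimensions: the Threshold $d^{d/2}$ for Isotropic Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The varentropy of a log-concave density on $\mathbb R^d$ lies between $0$ and $d$. We prove that its nearest neighbor estimate from $d^{\alpha d}$ observations has $L^2$ error $o(d)$, uniformly over isotropic log-concave densities, if and only if $\alpha>1/2$. The same threshold holds for the bias. The lower bound comes from an explicit density, for which we compute the limit of the estimate. Adding a small Gaussian noise to the data reduces the sufficient sample size on this class to $(\log d)^d$, but not to $C^d$.

## 1 Introduction

Let $X$ be a random vector in $\mathbb R^d$ with density $f$, and put $h=-\log f$. The entropy and the varentropy of $X$ are
$$H(X)=\mathsf E\,h(X),\qquad V=V(X)=\mathsf{Var}\,h(X).$$
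Varentropy is an affine invariant. For vectors with independent uniform, normal and exponential coordinates it equals $0$, $d/2$ and $d$, respectively. Song (2001) proposed it as a substitute for kurtosis. Bobkov and Madiman (2011) showed that $V=O(d)$ for log-concave $f$. The sharp bound $V\le d$ is due to Nguyen and to Wang, see Fradelizi, Madiman and Wang (2016). On this class a constant guess therefore has error at most $d/2$, and error $o(d)$ is the natural first requirement on an estimate.

Leonenko, Sun and Taufer (2024) introduced a nearest neighbor (NN) estimate of $V$, modelled on the entropy estimate of Kozachenko and Leonenko (1987). Following the method of Bulinski and Dimitrov (2019), they obtain asymptotic unbiasedness and $L^2$-consistency for a fixed density in a fixed dimension. They also suggest a version with $k$-th neighbors, and a test of normality based on the value $d/2$.

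For entropy in a fixed dimension, rates and minimal conditions are studied by Singh and Póczos (2016), Berrett, Samworth and Yuan (2019), Han et al. (2020), and Devroye and Györfi (2022). In growing dimension, Eldan (2011) showed that polynomially many random points do not determine the volume of a convex body. We know of no earlier result on the dimension dependence of the NN varentropy estimate.

We determine how far the two theorems of Leonenko, Sun and Taufer extend to growing dimension. For error $o(d)$ uniformly over isotropic log-concave densities, the required sample size is $d^{(1/2+o(1))d}$, and no choice of $k=o(N)$ lowers it. Polynomially large samples can be misleading even in the basic examples. The estimate is then close to $d/8$ for standard normal data, and close to the normal value $d/2$ for i.i.d. exponential coordinates.

Informally, the reason is as follows. In high dimensions the neighbors of a point tend to lie closer to the centre than the point itself, an effect described by Radovanović, Nanopoulos and Ivanović (2010). If the level sets of $f$ are cubes, this drift changes $h$ by an amount of order $dN^{-1/d}$, while the fluctuations to be measured have order $\sqrt d$. Until $N^{1/d}$ exceeds $\sqrt d$, the estimate thus depends on a region that carries almost no probability.

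The obstruction belongs to the estimate and not to the problem: adding noise to the data removes most of it. Gaussian smoothing was used in entropy estimation by Goldfeld et al. (2020), with the smoothed entropy as the target. Our target remains $V(X)$, so we prove that smoothing changes $V/d$ little, uniformly in the dimension.

Section 2 states the results, and Sections 3–6 prove the four theorems. The Appendix proves one auxiliary lemma.

## 2 Main Results

Let $X_1,\dots,X_N$ be i.i.d. copies of $X$. Let $1\le k\le N/2$, and let $\rho_i$ be the Euclidean distance from $X_i$ to its $k$-th NN. Put $\zeta_i=d\log\rho_i$ and
$$V_{N,k}=\frac1N\sum_{i=1}^N\zeta_i^2-\Big(\frac1N\sum_{i=1}^N\zeta_i\Big)^2-\sum_{j\ge k}\frac1{j^2}.$$
Adding a constant to all $\zeta_i$ changes nothing, so $V_{N,1}$ is the estimate of Leonenko, Sun and Taufer. Both $V$ and $V_{N,k}$ are invariant under dilations.

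Let $\mathcal F_d$ be the class of log-concave densities on $\mathbb R^d$ that are isotropic, that is, have mean zero and identity covariance. We write $\|\cdot\|_m$ for the $L^m$ norm of a random variable, $Z$ for an independent standard normal vector, and $\Phi,\varphi$ for the distribution function and density of a standard normal variable $G$. Throughout,
$$n=N/k,$$
and limits are taken as $d\to\infty$ along sequences $N(d)$, $k(d)$ with $n\to\infty$. For $\kappa\ge0$ set
$$w_\kappa(t)=\int_0^t\min\{1,-\log\Phi(-\kappa z)\}\,dz.$$

**Theorem 1.** *Let $X$ have the density*
$$f(x)=c_d\exp\{-d\,(|x|_\infty-1)_+\},\tag{1}$$
*a dilate of which belongs to $\mathcal F_d$. Then $V/d\to1-2/\pi$. Assume that $n^{1/d}\to\infty$ and $n^{1/d}/\sqrt d\to\lambda\in[0,\infty)$, and put $\kappa=\lambda\sqrt{\pi e/2}$. Then, in $L^2$,*
$$V_{N,k}/d\longrightarrow\mathsf{Var}\,w_\kappa(|G|)<1-2/\pi.$$
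*In particular, $V_{N,k}/V\to(\log2)^2\approx0.48$ if $\lambda=0$.*

The next theorem treats smaller samples.

**Theorem 2.** *(a) Let $X$ have i.i.d. coordinates with a fixed density in $\mathcal F_1$, of kurtosis $\mu_4$. If $\log n=o(\sqrt d)$, then $V_{N,k}/d\to(\mu_4-1)/16$ in $L^2$.*

*(b) Let $X$ be standard normal and let $n^{1/d}\to\lambda\in[1,\infty)$. Then $V_{N,k}/V\to(1+\tau)^{-2}$ in $L^2$, where $\tau\in(0,1]$ solves $\tau e^{\tau(1-\tau)}=\lambda^{-2}$.*

In case (a) the estimate measures kurtosis instead of varentropy. For uniform, normal and exponential coordinates the limits are $1/20$, $1/8$ and $1/2$, in place of $0$, $1/2$ and $1$.

**Theorem 3.** *There are absolute constants $C,d_0$ such that, for $d\ge d_0$ and $n^{1/d}\ge\sqrt d\log d$,*
$$\sup_{f\in\mathcal F_d}\frac{\|V_{N,k}-V\|_2}{d}\le C\Big(\frac{\sqrt d\log d}{n^{1/d}}+\frac{\log d}{\sqrt d}\Big).$$

Let $V^\sigma_{N,k}$ be the same estimate computed from $X_i+\sigma Z_i$, where the $Z_i$ are independent copies of $Z$.

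**Theorem 4.** *If $\sigma\to0$ and $\sigma^4n^{1/d}/\sqrt{\log d}\to\infty$, then*
$$\sup_{f\in\mathcal F_d}\|V^\sigma_{N,k}-V(X)\|_2=o(d).$$

**Corollary 1.** *If $N^{1/d}=O(\sqrt d)$ and $k=o(N)$, then*
$$\liminf_{d\to\infty}\ \frac1d\sup_{f\in\mathcal F_d}|\mathsf EV_{N,k}-V|>0.$$
*For $k=1$ and $N=\lceil d^{\alpha d}\rceil$ with fixed $\alpha>0$, the maximal bias over $\mathcal F_d$ is $o(d)$ if and only if $\alpha>1/2$. The same holds for the maximal $L^2$ error.*

Indeed, if $N^{1/d}=O(\sqrt d)$, every subsequence has a further subsequence to which Theorem 1 or Theorem 2(b) applies. Theorem 3 covers $\alpha>1/2$.

**Corollary 2.** *The conclusion of Theorem 4 holds for $k=1$, $N=\lceil(\log d)^d\rceil$ and $\sigma=(\log d)^{-1/10}$. If $N^{1/d}=O(1)$, it fails for every deterministic choice of $\sigma$ and of $k=o(N)$.*

The second statement follows from Theorem 2(b), since $X+\sigma Z$ is a dilate of a standard normal vector when $X$ is standard normal.

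Two logarithmic gaps remain. Theorems 1 and 3 differ by a factor $\log d$ in $n^{1/d}$. Theorems 2(b) and 4 differ by a factor $\sqrt{\log d}$, which enters only through the Poincaré inequality (D) below.

## 3 Proof of Theorem 1

### 3.1 Preliminary estimates

This subsection is used in all four proofs. The letters $C,c$ denote positive constants, absolute for statements about $\mathcal F_d$, and $d$ is large. An event is *typical* if its complement has probability $O(d^{-m})$ for every $m$. In Lemma 1 and Sections 5–6 this bound is uniform in $f,N,k$.

Put $h_*=\inf h$. We use the following known facts for $f\in\mathcal F_d$.

**(A)** $V\le d$, $\;h_*\le H\le h_*+d$, and $\mathsf P(|h(X)-H|>t\sqrt d)\le2e^{-ct}$ (Bobkov and Madiman 2011; Fradelizi, Madiman and Wang 2016).

**(B)** $\||X|\|_m\le C(\sqrt d+m)$ for $m\ge1$ (Paouris 2006).

**(C)** $\sup f\le C^d$ (the slicing theorem, Klartag and Lehec 2025).

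**(D)** $\mathsf{Var}\,g(X)\le C\log(d+1)\,\mathsf E|\nabla g(X)|^2$ for locally Lipschitz $g$ (Klartag 2023).

Let $\mu(x,r)=\int_{B(x,r)}f$. By Prékopa's theorem, $\mu$ is log-concave in $(x,r)$. Hence, for $0<p<1$, the equation $\mu(x,r)=p$ has a unique solution $r(x,p)$, and this solution is convex in $(x,\log p)$.

Put $P=\mu(X_1,\rho_1)$, so that $\rho_1=r(X_1,P)$. Given $X_1$, the variable $P$ is the $k$-th smallest of $N-1$ independent uniform variables. Markov's inequality, applied to $P$ and to binomial counts, gives
$$\mathsf P(|\log(nP)|>t)\le2e^{-t},\qquad\mathsf P(1-P<e^{-t})\le2e^{-t}.\tag{2}$$

By (A) and (B), we can fix $C_0\ge1$ so that $\{X\in K\}$ is typical for the convex set
$$K=\{x:\ |x|\le C_0\sqrt d,\ h(x)\le h_*+3d\}.$$
Write $\delta=n^{-1/d}$.

**Lemma 1.** *For $f\in\mathcal F_d$ we have $\|\zeta_1-\mathsf E\zeta_1\|_8\le Cd$. There are absolute constants $c_1,C_1>0$ such that the event*
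$$E_0=\{X_1\in K,\quad c_1\delta\sqrt d\le\rho_1\le C_1\delta\sqrt d\}$$
*is typical. If $\delta\le c$, then also $r(x,1/n)\le C_1\delta\sqrt d$ for all $x\in K$.*

*Proof.* Let $D\ge|x|+C_0\sqrt d$ and $r\le D$. The set $x+(r/D)(K-x)$ lies within distance $r$ of $x$, and $h\le h(x)+3d$ on it. The volume of $K$ is at least $e^{h_*}/2$. Together with (C), this gives
$$\tfrac12(r/D)^de^{-3d-h(x)+h_*}\le\mu(x,r)\le(Cr/\sqrt d)^d.\tag{3}$$
The last assertion follows by taking $D=2C_0\sqrt d$.

Now take $D=C_0\sqrt d+|X_1|+\frac2N\sum_j|X_j|$. Since $k\le N/2$, we have $\rho_1\le D$, and (3) yields
$$-C\le\log\frac{\rho_1}{\delta\sqrt d}-\frac{\log(nP)}d\le C+\log\frac D{\sqrt d}+\frac{h(X_1)-h_*}d.$$
By (B), $\|D\|_{\sqrt d}\le C\sqrt d$. The other assertions now follow from (A) and (2). ∎

**Lemma 2.** *Let a dilate of $f$ belong to $\mathcal F_d$, and let $W_i=w(X_i)$ satisfy $\|W_1-\mathsf EW_1\|_8\le C\sqrt d$. Suppose that $\|(\zeta_1-W_1-a)\mathbf 1_E\|_4\le\Delta$ for a constant $a$ and a typical event $E$. Then*
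$$\|V_{N,k}-\mathsf{Var}\,W_1\|_2\le C\big(\sqrt d\,(\Delta+1)+\Delta^2+d/\sqrt N\big).$$

*Proof.* Let $\xi_i$ be $\zeta_i-W_i$ minus its mean. Lemma 1 and Hölder's inequality give $\|\xi_1\mathbf 1_{E^c}\|_4\le C$. We have $\|(\xi_1-a')\mathbf 1_E\|_4\le\Delta$ for a constant $a'$, and $\mathsf E\xi_1=0$ forces $|a'|\le C(\Delta+1)$. Thus $\|\xi_1\|_4\le C(\Delta+1)$.

The empirical standard deviation $s(\cdot)$ is a seminorm, so
$$|s(\zeta)^2-s(W)^2|\le2s(W)s(\xi)+s(\xi)^2.$$
Jensen's inequality gives $\|s(\xi)\|_4\le\|\xi_1\|_4$ and $\|s(W)\|_4\le C\sqrt d$. The $W_i$ are independent, so $\|s(W)^2-\mathsf{Var}\,W_1\|_2\le Cd/\sqrt N$. Finally, $|V_{N,k}-s(\zeta)^2|\le\pi^2/6$. ∎

We also need an elementary Laplace estimate. For a nondecreasing $F:[0,\infty)\to[0,1]$, put $M=\sup_te^{-t}F(t)$ and $L=\int_0^\infty e^{-t}F(t)\,dt$. Then
$$M\le L\le\int_0^\infty\min(M,e^{-t})\,dt=M(1+\log(1/M))\le2\sqrt M.$$
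Consequently,
$$\log L=\log M+O(\log d)\quad\text{whenever }L\ge e^{-d^2}.\tag{4}$$

Below, $e^{-h_\sigma}$ denotes the density of $X+\sigma Z$.

### 3.2 The varentropy of the example

The density (1) is log-concave and has the symmetries of the cube, so a dilate of it is isotropic. Write $X=X_1$ and
$$R=|X|_\infty,\qquad T=\sqrt d\,(R-1),\qquad U_j=|X^{(j)}|/R,$$
where $X^{(j)}$ are the coordinates. One $U_j$ equals $1$. Given its index, the others are independent and uniform on $[0,1]$.

The density of $T$ is proportional to $(1+z/\sqrt d)_+^{d-1}e^{-\sqrt d\,z_+}$. This function is at most $Ce^{-c|z|}$ and converges a.e. to $e^{-z^2/2}\mathbf 1_{z>0}$. Hence $T\to|G|$ in law and with all moments, and $\{|T|\le\log^2d\}$ is typical. The same calculation gives $\log c_d=-d\log2+O(\log d)$. Since $h(X)=\sqrt d\,T_+-\log c_d$, we obtain $V/d\to\mathsf{Var}|G|=1-2/\pi$.

### 3.3 Expansion of $h_\sigma(X)$

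Put
$$\sigma_0=\sqrt{2/(\pi e)}\;\delta,\qquad\Gamma=1+\frac{\log^2d}{\sigma_0\sqrt d}.$$
By assumption, $\sigma_0\to0$ and $1/(\sigma_0\sqrt d)\to\kappa$. Thus $\Gamma=O(\log^2d)$, and $\Gamma\le2$ when $\sigma_0\ge d^{-1/4}$. It follows that $\Gamma^m\sigma_0\to0$ for every $m$.

All estimates in this subsection are uniform over
$$\sigma_0/2\le\sigma\le2\sigma_0,\qquad|R-1|\le d^{-1/2}\log^2d,\qquad s\ge1.$$
Let $\psi=-\log\Phi$ and
$$\ell(a,s)=-\log\mathsf P(|a+\sigma G|\le s),\qquad\Lambda(R,s)=\int_0^1\ell(Ru,s)\,du.$$
For $0\le a\le R$, the number $z=(s-a)/\sigma$ is at least $-2\Gamma$, while $(s+a)/\sigma\ge1/\sigma$ and $\sigma\Gamma\to0$. Therefore
$$e^{-\ell(a,s)}=\Phi(z)-\Phi(-(s+a)/\sigma)=\Phi(z)\big(1+O(e^{-c/\sigma^2})\big).$$
Differentiating the exact expression gives
$$0\le\partial_a\ell\le\frac{2\varphi(z)}{\sigma\Phi(z)},\qquad\partial_s\ell+\partial_a\ell=-\frac{2e^{\ell}}\sigma\varphi\Big(\frac{s+a}\sigma\Big)=o(1).\tag{5}$$

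For $a=Ru$ we have $z\ge(1-u)/(4\sigma_0)-2\Gamma$. Since $\varphi(z)/\Phi(z)\le C(1+z_-)e^{-z_+}$,
$$0\le\partial_u\ell(Ru,s)\le b(u):=\frac{C\Gamma}{\sigma_0}\exp\Big\{-\Big(\frac{1-u}{4\sigma_0}-2\Gamma\Big)_+\Big\}.$$
In particular,
$$0\le\Lambda\le\ell(0,s)+\int_0^1(1-u)b(u)\,du\le o(1)+C\Gamma^3\sigma_0=o(1).$$
Integration by parts also gives
$$\Big|\sum_j\ell(RU_j,s)-d\Lambda(R,s)\Big|\le\mathcal E:=\int_0^1\big|\#\{j:U_j>u\}-d(1-u)\big|\,b(u)\,du.\tag{6}$$
The absolute value in the last integral has $L^m$ norm at most $C_m(1+\sqrt{d(1-u)})$. Hence
$$\|\mathcal E\|_m\le C_m\big(\Gamma^2+\Gamma^{5/2}\sqrt{\sigma_0d}\big)=o(\sqrt d).\tag{7}$$
From now on we work on the typical event
$$E=\{|T|\le\log^2d,\quad\mathcal E\le d^{3/4},\quad|\log(nP)|\le\log^2d\}.$$
On $E$, every $o(\cdot)$ term below has a deterministic bound.

Define $A_\sigma(R)=\min_{s\ge1}\{s-1+\Lambda(R,s)\}$, so that $0\le A_\sigma=o(1)$. We have $\ell(R,s)=O(\Gamma^2)$ and $|R-1|\Gamma^2\to0$. Writing $\Lambda=R^{-1}\int_0^R\ell(a,s)\,da$ and using (5), we get
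$$\partial_R\Lambda=\psi\Big(\frac{s-R}\sigma\Big)+o(1),\qquad\partial_s\Lambda=-\psi\Big(\frac{s-R}\sigma\Big)+o(1).$$
At a minimizer $s>1$, the value $\psi((s-R)/\sigma)$ is $1+o(1)$. At a minimizer $s=1$, it is at most $1+o(1)$. As $\psi$ decreases, in both cases it equals
$$\min\{1,\psi((1-R)/\sigma)\}+o(1).$$
The function $A_\sigma$ is Lipschitz, and its derivative equals $\partial_R\Lambda$ at a minimizer for almost every $R$. Integrating,
$$dA_\sigma(R)=dA_\sigma(1)+\sqrt d\,w_{1/(\sigma\sqrt d)}(T)+o(\sqrt d)\,|T|.\tag{8}$$

Since $f(x)=c_d\,d\int_1^\infty e^{-d(s-1)}\mathbf 1\{|x|_\infty\le s\}\,ds$, we have
$$e^{-h_\sigma(X)}=c_d\,d\int_1^\infty\exp\Big\{-d(s-1)-\sum_j\ell(RU_j,s)\Big\}ds.$$
Applying (4) with $t=d(s-1)$, and then (6) and (8), we obtain
$$h_\sigma(X)=d\log2+dA_\sigma(1)+\sqrt d\,w_{1/(\sigma\sqrt d)}(T)+O(\mathcal E+\log d)+o(\sqrt d)\,|T|.\tag{9}$$

### 3.4 Expansion of the NN distance

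For $y=\sigma^2/\sigma_0^2>0$, put
$$Q(y)=\inf_{r>0}\Big\{r^2+2\sigma^2\log\frac P{\mu(X,r)}\Big\}.$$
This function is concave in $y$, and
$$\rho_1^2=\max_{y>0}Q(y).$$
Indeed, the choice $r=\rho_1$ gives $Q\le\rho_1^2$. Equality holds when $1/(2\sigma^2)$ is a supergradient at $\rho_1^2$ of the increasing concave function $u\mapsto\log\mu(X,\sqrt u)$.

Apply (4) to $F(t)=\mu(X,\sigma\sqrt{2t})$. Here $L=(2\pi\sigma^2)^{d/2}e^{-h_\sigma(X)}$ and $Q=2\sigma^2\log(P/M)$. By (9) and the definition of $\sigma_0$, for $1/4\le y\le4$,
$$\frac{Q(y)}{d\sigma_0^2}=y\Big(1-\log y+2A_\sigma(1)+\frac{2\theta_\sigma}d\Big),\tag{10}$$
where
$$\theta_\sigma=\sqrt d\,w_{1/(\sigma\sqrt d)}(T)+O(\mathcal E+\log^2d)+o(\sqrt d)\,|T|.$$
On $E$, the right side of (10) converges uniformly to $y(1-\log y)$, whose unique maximum is at $y=1$. By concavity, $Q$ attains its maximum in a deterministic interval $I_d$ that shrinks to $\{1\}$.

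Put $W_1=\sqrt d\,w_\kappa(T)$. We have $|w_\kappa(t)|\le|t|$ and $|w_\kappa(t)-w_{\kappa'}(t)|\le C|\kappa-\kappa'|t^2$. Hence, for $y\in I_d$,
$$|y\theta_\sigma-W_1|\le\mathcal E':=C(\mathcal E+\log^2d)+o(\sqrt d)(1+T^2).$$
The number $q=\sup_{y\in I_d}y(1-\log y+2A_\sigma(1))$ is deterministic and tends to $1$. By (10),
$$\frac{\rho_1^2}{d\sigma_0^2}=q+\frac2d\big(W_1+O(\mathcal E')\big).$$
Taking logarithms, we find on $E$ that
$$\zeta_1-\tfrac d2\log(qd\sigma_0^2)=(1+o(1))\big(W_1+O(\mathcal E')\big).$$
By (7), Lemma 2 applies with $\Delta=o(\sqrt d)$. Thus $V_{N,k}/d\to\mathsf{Var}\,w_\kappa(|G|)$ in $L^2$.

The function $w_\kappa$ is $1$-Lipschitz, and its slope near $0$ is close to $\log2<1$. Writing a variance as half the mean squared difference of two independent copies gives $\mathsf{Var}\,w_\kappa(|G|)<\mathsf{Var}|G|$. Finally, $w_0(t)=t\log2$. ∎

## 4 Proof of Theorem 2

In both parts we show that
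$$\rho_1=r_0+T+o(1)\quad\text{in every }L^m.\tag{11}$$
Here $r_0$ is deterministic with $r_0/\sqrt d\to\varrho>0$, and $T$ is a function of $X_1$ that is bounded in every $L^m$.

Given (11), the event $\{|\rho_1-r_0|\le d^{1/4}\}$ is typical. On it,
$$d\log(\rho_1/r_0)=(1+o(1))\sqrt d\,(\rho_1-r_0)/\varrho.$$
Lemma 2 then gives $V_{N,k}/d-\mathsf{Var}(T)/\varrho^2\to0$ in $L^2$.

### 4.1 Independent coordinates

By tensorization, the Poincaré constant of $X$ is bounded. So $1$-Lipschitz functions of $X$ have uniformly exponential tails about their means. Put $b(x)=\sqrt{d+|x|^2}=\||X-x|\|_2$. Concentration of $|X-x|$ gives
$$|r(x,p)-b(x)|\le C\log\frac1{p(1-p)}.\tag{12}$$

Let $1/n\le p\le1/2$, and let $v$ be a subgradient of $r(\cdot,p)$ at $x$. Since $\nabla^2b\le d^{-1/2}I$, (12) implies
$$\langle v-\nabla b(x),z\rangle\le C\log n+\frac{|z|^2}{2\sqrt d}\qquad\text{for all }z\in\mathbb R^d.$$
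Thus $r(\cdot,p)-b$ has Lipschitz constant at most $C(\log n/\sqrt d)^{1/2}=o(1)$. Consequently, in every $L^m$,
$$r(X,p)=b(X)+a(p)+o(1),\tag{13}$$
with a deterministic $a(p)=O(\log n)$. Also, in every $L^m$,
$$b(X)=\sqrt{2d}+T+o(1),\qquad T=\frac{|X|^2-d}{2\sqrt{2d}}.$$

It remains to replace $P$ by $1/n$. The variable $|X_1-X_2|^2$ is a sum of i.i.d. nonnegative terms with bounded second moments. Therefore $\mathsf P(|X_1-X_2|\le\sqrt{2d}-t)\le e^{-ct^2}$. On the other hand, (13) gives
$$\mathsf P\big(|X_1-X_2|\le\sqrt{2d}+a(p)+C\big)\ge p/2.$$
Hence $a(p)\ge-C\sqrt{\log n}$.

On $\{P\le n^{-1/2}\}$, convexity in $\log p$ yields
$$|\rho_1-r(X_1,1/n)|\le|\log(nP)|\,\frac{r(X_1,1/2)-r(X_1,n^{-1/2})}{\log(\sqrt n/2)}.$$
The right side is $O((\log n)^{-1/2})$ in every $L^m$. The complementary event has probability at most $2n^{-1/2}$, and the left side is $O(\log n)$ in every $L^m$ by (2) and (12). By Hölder's inequality, that event contributes $o(1)$.

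This proves (11) with $\varrho^2=2$ and $\mathsf{Var}\,T=(\mu_4-1)/8$. Part (a) follows.

### 4.2 The normal law

The Gaussian isoperimetric inequality gives
$$|\rho_1-r(X_1,1/n)|\le|\Phi^{-1}(P)-\Phi^{-1}(1/n)|.$$
The right side tends to $0$ in probability, by (2) and $n\to\infty$. The variable $\Phi^{-1}(P)$ is a normal order statistic, so it has a log-concave density. By Borell's lemma, the convergence holds in every $L^m$.

Let $|x|=a\sqrt d$, and rotate $x$ to $(a,\dots,a)$. Cramér's theorem for the variables $(G-a)^2$ gives, for $0<t\le1$,
$$\frac1d\log\mu\big(x,\sqrt{d(t+a^2t^2)}\big)\longrightarrow\frac12\big(\log t+1-t-a^2(1-t)^2\big).$$
The limit increases strictly in $t$, from $-\infty$ to $0$. Let $t(a)$ be the point where it equals $-\log\lambda$. Then
$$r(x,1/n)^2/d\longrightarrow u(a):=t(a)+a^2t(a)^2.$$
For $\lambda=1$, the upper bound here follows from the law of large numbers.

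We have $t(1)=\tau$. Implicit differentiation gives $t'(1)=2\tau(1-\tau)/(1+2\tau)$, which also holds for $\lambda=1$, where $t\equiv1$. Hence $u(1)=\tau(1+\tau)$ and $u'(1)=2\tau$.

The radius $r(x,1/n)$ is a convex $1$-Lipschitz function of $|x|$. By convexity, its slopes at $|x|=\sqrt d+o(\sqrt d)$ converge to $(\sqrt u)'(1)$. Also, $|X_1|-\sqrt d$ converges to $\mathcal N(0,1/2)$ with all moments. Thus (11) holds with
$$\varrho^2=\tau(1+\tau),\qquad T=(\tau/\varrho)(|X_1|-\sqrt d).$$
The limit of $V_{N,k}/d$ is $\frac12(1+\tau)^{-2}$, and $V=d/2$. ∎

## 5 Proof of Theorem 3

The following lemma is a form of a comparison due to Bizeul and Klartag (2025). The Appendix contains a proof.

**Lemma 3.** *If $f\in\mathcal F_d$ and $F$ is convex and $L$-Lipschitz, then $\mathsf EF(cZ/\log d)\le\mathsf EF(X)+L$.*

Let $\omega_d$ be the volume of the unit ball, and let $v$ be uniform on that ball and independent of $X$. The local average
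$$I_f(x,r)=\mu(x,r)/(\omega_dr^d)$$
is the density of $X+rv$. It is log-concave in $x$.

**Lemma 4.** *For $f\in\mathcal F_d$ and $r\le C_1\delta\sqrt d$,*
$$\mathsf E\frac{I_f(X,r)}{f(X)}\le1,\qquad\mathsf E\frac{f(X)}{I_f(X,r)}\le2\exp(C\delta d\log d).$$

*Proof.* The first bound holds because $I_f(\cdot,r)$ is a density.

A density in $\mathcal F_1$ is at most $1$ and gives mass at least $1/e$ to each side of $0$ (Lovász and Vempala 2007). Hence, for a unit vector $\theta$, the half-space $\{\langle x,\theta\rangle\le1/4\}$ has probability less than $0.9$. Since $\mathsf P(X\in K)>0.9$, we get $B(0,1/4)\subset K$.

The gauge $F(x)=\inf\{t>0:x\in tK\}$ is therefore $4$-Lipschitz, and
$$\mathsf EF(X)\le1+4\sqrt{d\,\mathsf P(X\notin K)}\le2.$$
Lemma 3 gives $\mathsf EF(Z)\le C\log d$, so $\mathsf EF(v)\le C\log d/\sqrt d$. By Markov's inequality, with $\varepsilon=C\delta\log d$ the event
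$$A=\{rv\in\varepsilon K,\ -rv\in\varepsilon K\}$$
has probability at least $1/2$.

As in Cover and Zhang (1994), we compare with a dilated density, $g(y)=(1+\varepsilon)^{-d}f(y/(1+\varepsilon))$. For $z\in K$, convexity gives
$$-\log g(x+\varepsilon z)\le\varepsilon d+\frac{h(x)+\varepsilon h(z)}{1+\varepsilon}\le h(x)+4\varepsilon d.$$
The function $1/I_f(\cdot,r)$ is convex, and $\mathsf E[v\mid A]=0$. Therefore
$$\mathsf E\frac{f(X)}{I_f(X,r)}\le\mathsf E\Big[\frac{f(X)}{I_f(X+rv,r)}\,\Big|\,A\Big]\le2e^{4\varepsilon d}\,\mathsf E\frac{g(X+rv)}{I_f(X+rv,r)}\le2e^{4\varepsilon d}.\qquad∎$$

Put $\xi=\log\big(f(X_1)/I_f(X_1,\rho_1)\big)$. By the definition of $P$,
$$\zeta_1-h(X_1)+\log(n\omega_d)=\log(nP)+\xi.$$
Let $r_j=C_1\delta\sqrt d\,e^{-j/d}$ for $j\ge0$. On $E_0$, the distance $\rho_1$ lies in one of the first $Cd$ intervals $[r_{j+1},r_j]$. In that case
$$e^{-1}I_f(X_1,r_{j+1})\le I_f(X_1,\rho_1)\le e\,I_f(X_1,r_j).$$
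Summing the bounds of Lemma 4 over $j$ gives
$$\mathsf E\big[e^{|\xi|}\mathbf 1_{E_0}\big]\le Cd\exp(C\delta d\log d).$$
Hence $\|\xi\mathbf 1_{E_0}\|_4\le C(\delta d+1)\log d$.

By (A) and (2), Lemma 2 applies with $W_i=h(X_i)$ and $\Delta=C(\delta d+1)\log d$. The assumption on $n$ implies $\Delta\le C\sqrt d$ and $N\ge d$. So $\|V_{N,k}-V\|_2\le C\sqrt d\,\Delta$, which is the assertion. ∎

## 6 Proof of Theorem 4

We show that the noise changes the varentropy little, and then that the NN estimate is accurate for the smoothed density.

### 6.1 Stability of varentropy under Gaussian noise

Let $J(t)$ be the Fisher information of $X+\sqrt t\,Z$. With $Y=X+\sigma Z$,
$$J(\sigma^2)=\mathsf E|\nabla h_\sigma(Y)|^2=\mathsf E\operatorname{tr}\nabla^2h_\sigma(Y).$$

**Lemma 5.** *For every $X$ with a log-concave density and every $\sigma>0$,*
$$\Big(\sqrt{V(X+\sigma Z)}-\sqrt{V(X)}\Big)^2\le2\sigma^2J(\sigma^2).\tag{14}$$
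*If $f\in\mathcal F_d$ and $\sigma<1$, then $|V(X+\sigma Z)-V(X)|\le Cd/\sqrt{\log(1/\sigma)}$.*

We use the following inequality of Barthe and Klartag (2020). Let $X$ have a log-concave density. Let $g$ be smooth, with $g(X)$ and $|\nabla g(X)|$ in $L^2$ and $\mathsf E\nabla g(X)=0$. Suppose that
$$\big(\mathsf E[u(X)\partial_ig(X)]\big)^2\le b_i\,\mathsf E|\nabla u(X)|^2$$
for all $i$ and all smooth compactly supported $u$. Then $\mathsf{Var}\,g(X)\le\sum_ib_i$.

*Proof of Lemma 5.* For (14), we may assume that $h$ is smooth with bounded Hessian. Indeed, adding an independent $\varepsilon Z'$ to $X$ achieves this and does not increase $J$. As $\varepsilon\to0$, the densities converge a.e. under a common exponentially decaying bound. So both varentropies in (14) converge.

Let $\nu_y$ be the law of $X$ given $Y=y$. Its density is proportional to $\exp\{-h(x)-|x-y|^2/(2\sigma^2)\}$. Differentiation gives
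$$\nabla h_\sigma(y)=\mathsf E_{\nu_y}\nabla h,\qquad\sigma^2\nabla^2h_\sigma(y)=I-\sigma^{-2}\mathsf{Cov}(\nu_y).\tag{15}$$
Put $g(x)=\mathsf Eh_\sigma(x+\sigma Z)-h(x)$, so that $\mathsf E\nabla g(X)=0$. Conditioning on $X$ and using the Gaussian Poincaré inequality,
$$\mathsf{Var}\big(h_\sigma(Y)-h(X)\big)\le\sigma^2J(\sigma^2)+\mathsf{Var}\,g(X).\tag{16}$$

By the Brascamp–Lieb inequality, the bilinear form
$$\mathcal Q_y(u,v)=\mathsf E_{\nu_y}\langle\nabla u,\nabla v\rangle-\sigma^{-2}\mathsf{Cov}_{\nu_y}(u,v)$$
is nonnegative definite. Integration by parts gives $\mathcal Q_y(u,x_i)=\mathsf{Cov}_{\nu_y}(u,\partial_ih)$. Hence, by (15),
$$\mathsf E[u(X)\partial_ig(X)]=-\mathsf E\,\mathcal Q_Y(u,x_i),\qquad\mathcal Q_y(x_i,x_i)=\sigma^2\partial_{ii}h_\sigma(y).$$
We apply the Cauchy–Schwarz inequality to this form, in the spirit of Courtade and Fathi (2020). Since $\mathcal Q_y(u,u)\le\mathsf E_{\nu_y}|\nabla u|^2$,
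$$\big(\mathsf E[u(X)\partial_ig(X)]\big)^2\le\sigma^2\,\mathsf E\partial_{ii}h_\sigma(Y)\;\mathsf E|\nabla u(X)|^2.$$
The Barthe–Klartag inequality now gives $\mathsf{Var}\,g(X)\le\sigma^2J(\sigma^2)$. With (16) and the triangle inequality, this proves (14).

By log-concavity and (15), $0\le\nabla^2h_{\sqrt t}\le I/t$. The standard identity for the derivative of Fisher information therefore gives
$$J'(t)=-\mathsf E\|\nabla^2h_{\sqrt t}(X+\sqrt t\,Z)\|_{HS}^2\ge-J(t)/t.$$
So $tJ(t)$ is nondecreasing. For $f\in\mathcal F_d$, de Bruijn's identity and (C) yield
$$\sigma^2J(\sigma^2)\log\frac1\sigma\le\frac12\int_{\sigma^2}^1J(t)\,dt\le H(X+Z)-H(X)\le\frac d2\log(4\pi e)-h_*\le Cd.$$
Both varentropies in (14) are at most $d$, so the second assertion follows. ∎

### 6.2 The NN estimate for smooth densities

**Lemma 6.** *Let $f\in\mathcal F_d$, with $h$ smooth on $\mathbb R^d$ and $\nabla^2h\le\beta I$, where $\beta\ge1$. If $\delta\beta\le c$, then Lemma 2 applies with $W_i=h(X_i)$ and*
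$$\Delta=C\big(1+\delta\beta^2\sqrt{d\log d}\big).$$

*Proof.* Let $x\in K$ and $r\le C_1\delta\sqrt d$, and let $\nu$ be the law of $X$ conditioned on $B(x,r)$. Differentiating $\mu(x,r)=r^d\int_{|v|<1}f(x+rv)\,dv$ gives
$$\nabla_x\log\mu=-\int\nabla h\,d\nu,\qquad r\,\partial_r\log\mu=d-\int\langle\nabla h(y),y-x\rangle\,d\nu(y).$$
Since $\mathsf E\nabla h(X)=0$, we have $|\nabla h(y)|\le\beta\,\mathsf E|y-X|\le C\beta\sqrt d$ on $B(x,r)$. Thus
$$|\nabla_x\log\mu+\nabla h(x)|\le C\delta\beta\sqrt d,\qquad r\,\partial_r\log\mu=d\,(1+O(\delta\beta))\ge d/2.\tag{17}$$
By (17) and Lemma 1, on $E_0$,
$$|\zeta_1-d\log r(X_1,1/n)|\le2|\log(nP)|.$$

Put $g(x)=d\log r(x,1/n)-h(x)$. Implicit differentiation and (17) give $|\nabla g|\le C\delta\beta^2\sqrt d$ on the convex set $K$. Extend $g$ from $K$ to $\mathbb R^d$ with the same Lipschitz constant. Applying (D) to the centred extension and to its square gives
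$$\|g(X)-\mathsf Eg(X)\|_4\le C\delta\beta^2\sqrt{d\log d}.$$
Together with (2), this proves the lemma. ∎

The vector $(X+\sigma Z)/\sqrt{1+\sigma^2}$ has a density in $\mathcal F_d$. By (15), it satisfies the Hessian bound of Lemma 6 with $\beta=2/\sigma^2$. Under the assumptions of Theorem 4, $\delta\beta\to0$ and $\Delta=o(\sqrt d)$. Hence
$$\sup_{f\in\mathcal F_d}\|V^\sigma_{N,k}-V(X+\sigma Z)\|_2=o(d).$$
Lemma 5 completes the proof. ∎

## Appendix: Proof of Lemma 3

By approximation, assume that $f$ has compact support. We use the stochastic localization of Eldan (2013), in the form of Lee and Vempala (2024). It provides random log-concave densities $f_t$ with $f_0=f$ and $\mathsf Ef_t=f$. Their means $a_t$ and covariances $A_t$ satisfy
$$da_t=A_t\,dB_t,\qquad dA_t=\sum_iD_{i,t}\,dB_{i,t}-A_t^2\,dt.$$
Here $B$ is a Brownian motion and $D_{i,t}=\mathsf E_t[\xi_i\,\xi\xi^\top]$, where $\xi=x-a_t$ and $\mathsf E_t$ denotes integration against $f_t$.

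Let $S$ be the first time at which $\|A_t-I\|_{op}=1/2$. For $t\le S$ and a unit vector $\theta$, put $D_\theta=\sum_i\theta_iD_{i,t}$. By symmetry of third moments, the Cauchy–Schwarz inequality, and (D) for $f_t$,
$$\sum_i|D_{i,t}\theta|^2=\|D_\theta\|_{HS}^2=\mathsf E_t\big[\langle\xi,\theta\rangle\langle D_\theta\xi,\xi\rangle\big]\le C\sqrt{\log d}\,\|D_\theta\|_{HS}.$$
Thus $\sum_iD_{i,t}^2\le C(\log d)I$.

Let $M_t$ be the martingale part of $A_{t\wedge S}-I$. The second derivative of $\operatorname{tr}e^M$ in a symmetric direction $D$ is at most $\operatorname{tr}(e^MD^2)$. By Itô's formula, $e^{-Cb^2t\log d}\operatorname{tr}e^{bM_t}$ is a supermartingale for every real $b$.

Take $b=\pm20\log d$ and $t_0=c/\log^2d$, with $c$ small. The maximal inequality gives
$$\mathsf P\Big(\sup_{t\le t_0}\|M_t\|_{op}\ge1/4\Big)\le2d^{-3}.$$
Up to time $t_0\wedge S$, the drift of $A_t$ contributes less than $1/4$ in norm. So $\mathsf P(S\le t_0)\le2d^{-3}$.

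The martingale $\tilde a_t=a_{t\wedge S}+B_t-B_{t\wedge S}$ has a symmetric diffusion coefficient that is at least $I/2$. The function $u(t,x)=\mathsf EF(x+\frac12\sqrt{t_0-t}\,Z)$ is convex in $x$ and satisfies $\partial_tu=-\frac18\operatorname{tr}\nabla^2u$. Hence $u(t,\tilde a_t)$ is a submartingale, and
$$\mathsf EF\big(\tfrac12\sqrt{t_0}\,Z\big)\le\mathsf EF(\tilde a_{t_0})\le\mathsf EF(a_{t_0\wedge S})+L\sqrt{d\,t_0\,\mathsf P(S\le t_0)}\le\mathsf EF(X)+L.$$
The last step uses optional stopping and Jensen's inequality. ∎
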